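# What Symmetric Cryptography Can and Cannot Hide in Distributed Optimization over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much honest-but-curious coalitions must learn, beyond the optimal solution, when a distributed optimization problem is solved to accuracy $\epsilon$ using only symmetric cryptography such as AES. The cipher is modeled as a random oracle and may be used in any way. The numbers of iterations and of cipher calls, including those of the adversary, are polynomial in $\log(1/\epsilon)$. For objective functions on $\mathbb R^d$ with Lipschitz Hessians, the least possible leakage is $(d(d+1)/4+o(1))\log\log(1/\epsilon)$ nats, and the lower bound already holds for least squares. For objective functions that are only smooth and strongly convex, it is $(\log(1/\epsilon))^{1-o(1)}$. One algorithm attains both limits. It converges linearly over time-varying directed graphs and needs the legitimate agents to be connected only at the initial iteration. It follows that black-box use of AES cannot replace public-key encryption in distributed optimization.

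## I. Introduction

Distributed optimization allows a network to fit a common model without pooling its data. Each of $m$ agents holds a private function $f_i:\mathbb R^d\to\mathbb R$, and the agents seek

$$x^*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^m f_i(x).\tag{1}$$

Gradient tracking solves (1) at a linear rate over time-varying directed graphs [2], but its messages disclose local gradients. Three families of remedies have been studied. Differentially private methods add noise [3], at a cost in accuracy [4]. Structure-based methods add correlated masks that cancel in the sum [5], [6]. Cryptography-based methods usually rely on the Paillier public-key cryptosystem [7]. The natural benchmark for all of them is that a coalition should learn only its own data and the solution [8]. Public-key cryptography meets this benchmark through generic secure computation [9], but it is expensive.

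Liu, Xie and Chai [1] replaced Paillier encryption by AES. Their algorithm is far faster and converges linearly over time-varying directed graphs. It keeps an agent's gradients undetermined if the agent has one legitimate neighbor at the initial iteration. In their worst case, however, differences of gradients are disclosed, and they ask for algorithms that protect the intermediate states as well. This raises a basic question: how much privacy can the best AES-based algorithm provide?

Known lower bounds do not answer it. The bound of [8] is the benchmark itself, and the sharper bounds of [10] concern maxima and medians over unencrypted links. The classical impossibility results [11] allow the adversary to break any cipher by exhaustive search. For adversaries with few cipher calls, random oracles do not give key agreement [12], [13] and do not help protocols without inputs [14]. The closest result is due to Mahmoody, Maji and Prabhakaran [15]: a deterministic two-party function on a polynomial-size domain is privately computable with a random oracle only if it is so without one. That theorem separates negligible from non-negligible leakage. It does not determine the amount, and it does not cover approximate solutions for real data. Our contributions are as follows.

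1) *A sharp limit for all symmetric-key algorithms:* For every division of the agents into two coalitions, one of them learns $(d(d+1)/4-o(1))\log\log(1/\epsilon)$ nats beyond the solution, even for least squares (Theorem 3).

2) *Nearly linear leakage under the standard assumptions:* For smooth strongly convex functions, the class used in [1], the unavoidable leakage is $(\log(1/\epsilon))^{1-o(1)}$. Thus it grows almost in proportion to the number of digits computed (Theorem 4).

3) *An optimal algorithm:* One linearly convergent algorithm matches both limits (Theorems 1 and 2). Its guarantee covers all gradients and intermediate states jointly.

Section II gives the model and Section III the algorithm. Sections IV and V analyze its convergence and privacy. Section VI proves the lower bounds, and Section VII concludes.

*Notations:* The agents form the set $\mathcal V$, and $\mathcal G(t)$ is the directed graph at iteration $t$. For $S\subset\mathcal V$, write $f_S=(f_i)_{i\in S}$, $F_S=\sum_{i\in S}f_i$ and $S^c=\mathcal V\setminus S$. Logarithms are natural, and

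$$n=\log(1/\epsilon),\qquad D=d(d+1)/2.$$

Mutual information, relative entropy and total variation distance are denoted by $I$, $\mathrm{KL}$ and $\mathrm{TV}$. Symmetric matrices carry the trace inner product and its $D$-dimensional volume. The constant $C$ may change from line to line. It depends only on $d$ and the fixed parameters of the assumptions and of Algorithm 1; in Section VI and the Appendix it depends only on $d$. We take $n$ to exceed such a constant.

## II. Problem Formulation and Preliminaries

### A. Privacy-Preserving Distributed Optimization Problem

**Assumption 1.** Each $f_i$ is convex, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(0)\|\le G_0$. The sum $F$ is $\mu$-strongly convex.

**Assumption 2.** The graphs do not depend on the data. Their union over each window $j\Lambda\le t<(j+1)\Lambda$ is strongly connected.

The next assumption is used only where stated.

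**Assumption 3.** Each $f_i$ has an $L_2$-Lipschitz Hessian.

**Definition 1** (Leakage). An honest-but-curious coalition $S$ follows the algorithm and may afterwards make further cipher calls. Its view $W_S$ consists of its functions, keys, random choices, received messages and cipher answers. Under a given prior on the functions, its leakage is

$$\mathcal L_S=I(f_{S^c};W_S\mid f_S,x^*).$$

The agents outside $S$ are called legitimate.

### B. Symmetric-Key Algorithms

**Definition 2** (Symmetric-key algorithm). Messages are finite bit strings sent over perfectly private links. Any group of agents may share a random key in advance. Everyone may call a uniformly random function $\mathcal O$ between two finite sets. The keys, the oracle $\mathcal O$ and the data are mutually independent. Local computation is unrestricted, for agents and adversaries alike.

The algorithm has *cost* $T\ge2$ if it uses at most $T$ iterations and at most $T$ calls. It has *accuracy* $\epsilon$ if every agent outputs $\hat x_i$ with $\mathbb E\|\hat x_i-x^*\|^2\le\epsilon^2$.

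This is the standard idealization of black-box symmetric cryptography [12]. It covers encrypted links as in [1], pseudorandom masks, hashing, secret sharing and added noise.

## III. Privacy-Preserving Algorithm Design

Let $\mathcal X$ be the ball of radius $mG_0/\mu$ about the origin. It contains $x^*$, and $\|\nabla f_i\|\le G:=G_0+mLG_0/\mu$ on it. Fix $\theta$ with $1-\mu/(mL)<\theta<1$, and put

$$\lambda_k=\theta^{-2k},\qquad M_k=\lceil 6mG\lambda_k\rceil.$$

**Algorithm 1** (Masked Poisson gradient method).

*Initialization.* Set $x(0)=0$. For each edge $j\to i$ of $\mathcal G(0)$, agent $j$ sends agent $i$ independent uniform pads $\xi_{ij}(k)\in\mathbb Z_{M_k}^d$, $0\le k<K$.

*Stage $k=0,\dots,K-1$.*

1. Agent $i$ draws a vector $w_i(k)$ of independent Poisson variables with mean $\lambda_k(2G\mathbf 1+\nabla f_i(x(k)))$.
2. It forms the packet $c_i(k)=w_i(k)+\sum_l\xi_{li}(k)-\sum_j\xi_{ij}(k) \bmod M_k$. The sums run over its out-neighbors and in-neighbors in $\mathcal G(0)$.
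3. For $m-1$ full windows, every agent forwards all packets of stage $k$ that it holds, labeled by origin.
4. Every agent computes
$$g(k)=\lambda_k^{-1}\Big(\sum_i c_i(k)\bmod M_k\Big)-2mG\mathbf 1,\qquad x(k+1)=\Pi_{\mathcal X}\Big(x(k)-\frac{g(k)}{mL}\Big),\tag{2}$$
where residues lie in $\{0,\dots,M_k-1\}$ and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$.

**Remark 1.** Canceling masks [6], geometrically decaying noise [3], and encoding a gradient in the parameter of a counting distribution [16] are known ideas. Here the noise is kept at the scale of the current error, so each stage reveals only a bounded amount about the curvature. In practice, the pads of an edge can be expanded from one AES key.

## IV. Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\|x(k)-x^*\|^4\le C\theta^{4k}$. It therefore reaches accuracy $\epsilon$ with $K\le Cn$ stages and cost at most $Cn$.*

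*Proof.* In each window, a packet not yet held by everyone reaches a new agent. Thus step 3 delivers all packets, and the pads cancel in (2).

Each coordinate $\Sigma$ of $\sum_iw_i(k)$ is conditionally Poisson with mean $\nu\le M_k/2$. Hence $|(\Sigma\bmod M_k)-\nu|\le|\Sigma-\nu|$. Since $\mathbb E(\Sigma-\nu)^4=\nu+3\nu^2$, we get

$$\mathbb E\|g(k)-\nabla F(x(k))\|^4\le C\theta^{4k}.$$

The exact projected gradient step fixes $x^*$ and contracts distances by the factor $q=1-\mu/(mL)$. By Minkowski's inequality, $e_k=(\mathbb E\|x(k)-x^*\|^4)^{1/4}$ satisfies $e_{k+1}\le qe_k+C\theta^k$. The claim follows because $q<\theta$. ∎

## V. Privacy Analysis

Connectivity in $\mathcal G(0)$ is understood with edge directions ignored.

**Theorem 2.** *Run Algorithm 1 to accuracy $\epsilon$ under Assumptions 1 and 2. For every prior and every coalition $S$, the following hold.*

*(a) The law of $W_S$ depends on $f_{S^c}$ only through the sums $F_{\mathcal K}$, where $\mathcal K$ ranges over the components of $S^c$ in $\mathcal G(0)$.*

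*(b) If $S^c$ is connected in $\mathcal G(0)$, then $\mathcal L_S\le Cn$.*

*(c) If Assumption 3 holds as well, then $\mathcal L_S\le\frac D2\log n+C$.*

*Proof.* Give the coalition all packets. The algorithm does not use the oracle, so calls to it reveal nothing.

(a) Subtract the pads known to $S$. On a component $\mathcal K$, the remaining masks are the image of uniform pads under the incidence map of a connected graph. They are therefore uniform subject to having sum zero. Thus the adjusted packets of $\mathcal K$ are uniform subject to having sum $\sum_{i\in\mathcal K}w_i(k)$ modulo $M_k$. Before reduction, this sum is conditionally Poisson with mean $\lambda_k(2|\mathcal K|G\mathbf 1+\nabla F_{\mathcal K}(x(k)))$.

(b) The vector $p^*=\nabla F_{S^c}(x^*)=-\nabla F_S(x^*)$ is determined by $(f_S,x^*)$. For a symmetric matrix $H$, generate a view as in (a), but replace $\nabla F_{S^c}(x)$ by $p^*+H(x-x^*)$, with coordinates clipped to $[-|S^c|G,|S^c|G]$. Its law $Q_H$ depends only on $(f_S,x^*,H)$.

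Let $P$ be the true law of the view given all functions. Poisson laws satisfy $\mathrm{KL}(\mathrm{Poi}(\nu)\|\mathrm{Poi}(\nu'))\le(\nu-\nu')^2/\nu'$, so the chain rule gives

$$\mathrm{KL}(P\|Q_H)\le C\sum_{k<K}\lambda_k\,\mathbb E\|\nabla F_{S^c}(x(k))-p^*-H(x(k)-x^*)\|^2.\tag{3}$$

Moreover, $\mathcal L_S\le\mathbb E\,\mathrm{KL}(P\|Q)$ for every law $Q$ determined by $(f_S,x^*)$. For $H=0$, Theorem 1 bounds (3) by $CK$.

(c) We use a mixture over a net, as in universal coding [17]. The possible values of $\nabla^2F_{S^c}(x^*)$ have a $K^{-1/2}$-net of size at most $CK^{D/2}$. For the nearest net point $H$, Taylor's formula and Theorem 1 bound (3) by

$$C\sum_{k<K}(K^{-1}+\theta^{2k})\le C.$$

The uniform mixture $Q$ of the laws $Q_H$ therefore satisfies $\mathrm{KL}(P\|Q)\le\frac D2\log K+C$. ∎

**Remark 2.** The view contains every intermediate state. By (a), one legitimate neighbor at the initial iteration hides an agent's entire function within a sum. Only that iteration needs private links.

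## VI. Lower Bound Analysis

We fix $\mu=1$, $L=3$ and $G_0=2$; the bounds then hold for every larger class. Fix a partition $(S,S^c)$ into nonempty sets. As in [11], merge the two sides into parties called Alice and Bob. One agent on each side has a nonzero function. Until Section VI-C these functions are

$$\tfrac12x^TAx+u^Tx\qquad\text{and}\qquad\tfrac12x^TBx-v^Tx.\tag{4}$$

Here $A,B,u,v$ are independent. The matrices are uniform on $\{I_d\preceq A\preceq2I_d\}$, and the vectors are uniform on the ball of radius $1/2$.

Put $\Theta=(A,B)$ and $Z=(x^*,Ax^*+u)$. For $z=(x,p)\in\mathbb R^{2d}$, define the residuals

$$a(z)=p-Ax-u,\qquad b(z)=p+Bx-v.$$

Both vanish at $Z$, and for an absolute constant $c$,

$$c^{-1}\|z-Z\|\le\max\{\|a(z)\|,\|b(z)\|\}\le c\|z-Z\|.\tag{5}$$

From their outputs, Alice and Bob form $\hat z_1=(\hat x_1,A\hat x_1+u)$ and $\hat z_2=(\hat x_2,v-B\hat x_2)$. Each is within $3\sqrt\epsilon$ of $Z$ with probability at least $1-\epsilon$.

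Our strategy is to follow an observer whose uncertainty about $Z$ shrinks through many scales. Given her information, the inputs stay almost independent (Lemma 1). She cannot skip a scale (Lemma 4). At each scale, independence forces her to learn about $\Theta$, unless she already knows it well (Lemma 5).

### A. Supporting Lemmas

The lemmas are proved in the Appendix. Split the execution into at most $4T+2$ steps, each a message or a batch of calls by a predetermined party. We rename this number $T$, which affects only constants.

After step $t$, let $V_1^t,V_2^t$ be the views of the parties and $Q_1^t,Q_2^t$ the sets of points they have called. An *observer* sees the keys common to both sides and all messages between them. She may call $\mathcal O$ after each step. Let $E_t$ be her complete record and $\mathcal T_t$ the set of points she has called. Either party can run her.

Let $\pi_t$ be the law of $(V_1^t,V_2^t)$ given $E_t$, with marginals $\alpha_t,\beta_t$. Let $\mathcal D_t$ be the event $Q_1^t\cap Q_2^t\subseteq\mathcal T_t$. All rules that depend on $E_t$ are extended arbitrarily to impossible records. The first lemma is a form of the independence learner of Barak and Mahmoody [13].

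**Lemma 1.** *For $0<\delta<1$ there is a deterministic observer, making at most $CT^3/\delta^2$ calls, such that for every $t$,*

$$\mathbb P(\mathcal D_t^c)+\mathbb E\,\mathrm{TV}(\pi_t,\alpha_t\otimes\beta_t)\le\delta.$$

We use this observer with the parameters

$$\delta=\frac1{Tn},\qquad h=16\log(Tn)+\log^2n,\qquad N=\Big\lfloor\frac n{20h}\Big\rfloor,\qquad r_k=e^{-5kh}.$$

*The attacks.* Bob runs the observer and then replays each step $t$ as follows.

1. He forms $\mathcal O^-$ from $\mathcal O$ by redrawing its values on $Q_2^{t-1}\setminus\mathcal T_{t-1}$.
2. He draws $\lceil\delta^{-2}\rceil$ independent substitute views from $\beta_{t-1}$.
3. For the $j$th substitute, he overwrites $\mathcal O^-$ with the answers recorded in that view. With this oracle he reruns the observer from $E_{t-1}$ through step $t$, obtaining $E_t^j$. A message of his own is recomputed from the substitute, and a message of Alice is reused.

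Alice attacks symmetrically. The idea of exchanging one's view and editing the oracle accordingly comes from [15]. Both attacks make $\mathrm{poly}(T,n)$ calls. Let $W_1,W_2$ be the resulting views of Alice and Bob, and put

$$\mathcal I=I(A;W_2)+I(B;W_1).$$

Since $A$ and $B$ are independent,

$$I(\Theta;E_T)=I(A;E_T)+I(B;E_T,A)\le\mathcal I.\tag{6}$$

Lemmas 2–4 assume that

$$\mathcal I\le D\log n,\qquad N\ge\log^5n.\tag{7}$$

In particular $e^{-2h}r_N\ge\sqrt\epsilon$. We say that a point $z$ *exposes* $A$ if

$$\|a(z)\|+\sqrt\epsilon\le e^{-h/2}\|z-Z\|.$$

Exposure of $B$ is defined with $b$ in place of $a$.

**Lemma 2.** *A list of at most $e^{h/4}$ points determined by $W_2$ contains a point exposing $A$ with probability at most $C/\log n$. The same holds for $W_1$ and $B$.*

For fixed $z$, write $\alpha_t[z,r]=\alpha_t(\|a(z)\|<r)$ and $\beta_t[z,r]=\beta_t(\|b(z)\|<r)$. These are lower semicontinuous in $z$, so the points selected below can be chosen rational, and hence measurably.

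For $1\le k\le N$, let $t_k$ be the first $t$ at which $\beta_t[z,r_k]>1/2$ for some $z$, and let $z_k$ be such a point. If there is none, put $t_k=\infty$ and $z_k=0$. Then $1\le t_1\le\dots\le t_N$. Let $\Gamma_k$ be the event that, for all $j\le k$,

$$t_j\le T,\qquad\|a(z_j)\|\le e^hr_j,\qquad\|b(z_j)\|\le e^{2h}r_j.\tag{8}$$

**Lemma 3.** $\mathbb P(\Gamma_N)\ge1-C/\log n$.

**Lemma 4.** *For every $k\le N$ and every point $y$ determined by $E_{t_k}$,*

$$\mathbb P\big(t_k\le T,\ \|y-Z\|\le e^{-2h}r_k\big)\le C/\log n.$$

The last lemma concerns a single distribution. Its proof uses characteristic functions in the spirit of the Darmois–Skitovich theorem [18].

**Lemma 5.** *Let $(A,u)$ and $(B,v)$ be independent, with arbitrary laws subject to $I_d\preceq A,B\preceq2I_d$. Let $\kappa\ge3$ and $\eta>0$, with $\kappa\eta$ below a sufficiently small constant, and let $0<\rho'\le\eta^{4dD+4}\rho$. Suppose that every open ball of radius $\rho$ contains $Z$ with probability at most $2/3$, and that some random vector $\hat Z$ satisfies*

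$$\mathbb P(\|Z-\hat Z\|>\rho')\le\eta,\qquad\mathrm{TV}(P_{\Theta,\hat Z},P_\Theta\otimes P_{\hat Z})\le\eta.$$

*Then some set of volume at most $C(\kappa\eta)^{2D}$ contains $\Theta$ with probability at least $1-4/\kappa$.*

### B. Lower Bound for Least Squares

**Theorem 3.** *Consider any symmetric-key algorithm of cost $T$ and accuracy $\epsilon$ on the instance (4). The attacks above make $\mathrm{poly}(T,n)$ calls, and both $\mathcal I$ and $\mathcal L_S+\mathcal L_{S^c}$ are at least*

$$D\log\frac n{\log T}-C\log\log n.\tag{9}$$

*Proof.* The solution $x^*$ is bounded and has bounded density given $(A,B,v)$. Hence $I(A;B,v,x^*)\le C$, and so $I(A;W_2)\le\mathcal L_{S^c}+C$. By symmetry, it suffices to bound $\mathcal I$.

We may assume (7). Indeed, $h\le C\log T\log^2n$, so $N<\log^5n$ would give $n/\log T\le C\log^7n$ and make (9) trivial.

Let $\mathcal F_k$ be generated by $E_{\min(t_k,T)}$ and the indicators of $\Gamma_1,\dots,\Gamma_k$. These events are nested, so (6) gives

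$$I(\Theta;\mathcal F_N)\le\mathcal I+\log(N+1)\le C\log n.$$

By the chain rule, some $1\le k<N$ satisfies

$$I(\Theta;\mathcal F_{k+1}\mid\mathcal F_k)+\mathbb P(\Gamma_k\setminus\Gamma_{k+1})\le\frac{C\log n}N.\tag{10}$$

Put $\eta=(\log n)/\sqrt N$, $\rho=e^{-2h}r_k$ and $\rho'=ce^{-h}\rho$. By (5), $\|Z-z_{k+1}\|\le\rho'$ on $\Gamma_{k+1}$.

We claim that, with probability at least $1-C/\log n$, the event $\Gamma_k$ occurs and the conditional law given $\mathcal F_k$ has the following properties.

1. The information between $\Theta$ and $z_{k+1}$ is at most $\eta^2$, and so is the probability that $\|Z-z_{k+1}\|>\rho'$.
2. The law of the two inputs is within total variation $\eta$ of a product law.
3. Every open ball of radius $\rho$ contains $Z$ with probability at most $1/2$.

Lemma 3 handles $\Gamma_k$. Property 1 follows from (10) and Markov's inequality.

For property 2, the conditional law on $\Gamma_k$ is $\pi_{t_k}$ conditioned on the product set (8). Conditioning two laws on an event multiplies their distance by at most $2$ divided by its probability under the first law. By Lemma 1, the expectation over $\Gamma_k$ of the distance to a product is therefore at most $2(T+1)\delta\le4/n$. Markov's inequality applies because $\eta\ge n^{-1/2}$.

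For property 3, let $y$ be the center of a violating ball when there is one. On $\Gamma_k$ it is determined by $E_{t_k}$. The probability of $\Gamma_k$ together with a violation is thus at most twice the probability in Lemma 4. This proves the claim.

Fix an outcome of $\mathcal F_k$ with these properties. Replace the law of the inputs by the nearby product, keeping the conditional law of $\hat Z=z_{k+1}$ given the inputs. By Pinsker's inequality and the triangle inequality, Lemma 5 applies with $4\eta$ in place of $\eta$ and with $\kappa=\log n$. Its numerical conditions hold because $h\ge\log^2n$ and $N\ge\log^5n$.

Consequently, the true posterior of $\Theta$ gives mass at least $1-C/\log n$ to a set of prior probability at most $C(\log^4n/N)^D$. By data processing, its relative entropy from the prior is at least

$$D\log N-4D\log\log n-C.$$

On $\Gamma_k$, this posterior is also the posterior given $E_{\min(t_k,T)}$ and $1_{\Gamma_k}$. By (6), these two variables carry at most $\mathcal I+\log2$ information about $\Theta$. Averaging over the outcomes gives

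$$\mathcal I\ge D\log N-4D\log\log n-C.$$

Finally, $N\ge n/(C\log T\log^2n)$, which proves (9). ∎

### C. Lower Bound for Smooth Strongly Convex Functions

Without Assumption 3, a function can have independent curvature at many scales. We use this to nest copies of Theorem 3.

**Theorem 4.** *For every $T\ge2$ and $n\ge C\log^2T$, there is a finitely supported prior satisfying Assumption 1 with the following property. For every symmetric-key algorithm of cost $T$ and accuracy $\epsilon$, one of the coalitions $S,S^c$ has an attack with $\mathrm{poly}(T,n)$ calls such that:*

*(a) its leakage is at least $n/(C\log^2T)$;*

*(b) jointly with the data, its view is at total variation distance at least $1/(C\log^2T)$ from every simulation based on its own functions and $x^*$.*

*Proof.* It suffices to take $d=1$, since fixed quadratics can be added in the other coordinates. For a large constant $C_0$, put

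$$M=\lceil e^{C_0\log^2T}\rceil,\qquad\Delta=\frac1{12M},\qquad s=\frac\Delta{10},\qquad J=\Big\lfloor\frac n{\log(1/s)}\Big\rfloor-1.$$

*The prior.* Draw $J$ independent copies $(A_j,u_j,B_j,v_j)$ of (4). Let $\ell_j$ interpolate linearly the values $\lfloor M(A_jx+u_j)\rfloor/M$ at $x\in\mathbb Z/M$. Define $\ell_j'$ in the same way from $B_jx-v_j$.

All slopes are $1$ or $2$, so the root $o_j$ of $\ell_j+\ell_j'$ lies in $\Delta\mathbb Z$. It is within $1/M$ of the solution of the $j$th copy. In particular, $|o_j|\le3/4$.

Let $\phi_J=\ell_J$. For $j<J$, set

$$\phi_j(o+sx)=\ell_j(o)+s\phi_{j+1}(x)\qquad(o\in\Delta\mathbb Z,\ |x|\le1),$$

and interpolate linearly across the gaps. By induction, all slopes lie in $[1/2,3]$: a gap has length $\Delta-2s$ and a rise between $\Delta-6s$ and $2\Delta$.

Alice's derivative is $\phi_1$ on $[-1,1]$, continued with slope $1$. Bob's is built in the same way from the $\ell'_j$. Both functions vanish at $0$. Assumption 1 holds, and induction gives

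$$x^*=\sum_{j=1}^Js^{j-1}o_j.$$

(a) Distinct sequences $o=(o_j)$ in $\Delta\mathbb Z\cap[-3/4,3/4]$ give sums at least $8s^J$ apart. Since $\epsilon\le s^{J+1}$, each party recovers $o$ by rounding its output, except with probability $s^2/16$. Treating the other copies as private randomness, the algorithm therefore solves the $j$th copy with cost $T$ and accuracy $2/M$.

Each party draws its parameters conditionally on its function and runs the attacks of Theorem 3 for all $j$. For $C_0$ large enough, (9) gives

$$I(A_j;W_2)+I(B_j;W_1)\ge1+2\log192\qquad\text{for all }j.\tag{11}$$

Let $Y=(B_j,v_j)_{j\le J}$. The root $o_j$ has at most $24M$ values, and given $(A_j,B_j,v_j)$ each has probability at most $8/M$. Hence $I(A_j;Y,o)\le\log192$.

The $A_j$ are independent given $(Y,o)$, and they affect Bob's view only through Alice's function. Also, $W_2$ contains $Y$, and $o$ is equivalent to $x^*$. Therefore

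$$\mathcal L_{S^c}\ge\sum_jI(A_j;W_2\mid Y,o)\ge\sum_j\big(I(A_j;W_2)-\log192\big).$$

Adding the symmetric bound and using (11) gives $\mathcal L_S+\mathcal L_{S^c}\ge J$. This proves (a).

(b) The restriction of $\ell_j$ to $[-1,1]$ changes only across $O(M^2)$ lines in the $(A_j,u_j)$-plane, so it has $O(M^4)$ possible values. Each party thus has at most $e^{Cn}$ possible functions.

If the view and a simulation are at distance $\tau$, couple them so that they differ with probability $\tau$. The simulation has zero leakage, so the view has leakage at most $\log2+C\tau n$. Now apply (a). ∎

**Corollary 1.** *Let $m\ge2$, let $\mathcal G(0)$ be connected, and let Assumptions 1 and 2 hold. Consider symmetric-key algorithms of accuracy $\epsilon$ and cost at most $n^\gamma$, where $\gamma>1$ is fixed. Take the worst leakage over priors, over coalitions whose complement is connected in $\mathcal G(0)$, and over attacks with $\mathrm{poly}(n)$ calls. Its minimum over algorithms lies between $n/(C_\gamma\log^2n)$ and $Cn$. Under Assumption 3, the minimum is*

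$$\Big(\frac{d(d+1)}4+o(1)\Big)\log\log\frac1\epsilon.$$

*Proof.* Deleting an edge from a spanning tree of $\mathcal G(0)$ gives two connected sides. Apply Theorems 3 and 4 to this partition, and Theorem 2 for the upper bounds. ∎

**Remark 3.** For the prior of Theorem 4, a circuit of size $\mathrm{poly}(n)$ computes $x^*$ exactly. Paillier encryption yields oblivious transfer, so under its security assumption [9] gives a protocol of polynomial cost whose views no efficient adversary can distinguish from simulations. Part (b) rules out a fully black-box construction of such a protocol from symmetric cryptography.

## VII. Conclusions

Symmetric cryptography can protect gradients and intermediate states together, up to a leakage governed by the regularity of the objective functions. With Lipschitz Hessians, the optimal leakage is doubly logarithmic in $1/\epsilon$, with constant $d(d+1)/4$. With smoothness and strong convexity alone, it is nearly logarithmic.

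The lower bounds concern black-box use of the cipher and count the adversary's cipher calls, not its running time. They apply to one of two complementary coalitions, so they do not exclude full privacy when an honest majority is guaranteed [19]. They give no information when the cost is a power of $1/\epsilon$. Removing that restriction, and the factor $\log^2T$ in Theorem 4, remains open.

## Appendix

### A. Proof of Lemma 1

Put $\tau=\delta/(36T^2)$. After each step, the observer repeatedly calls the first new point that lies in $Q_1^t\cup Q_2^t$ with conditional probability at least $\tau$, until none remains. At most $T$ of her calls can hit these sets. Her expected number of calls is therefore at most $T/\tau$.

Fix $E_t$, and suppose that $g=\mathbb P(\mathcal D_t\mid E_t)>0$. Let $\pi'$ be $\pi_t$ conditioned on $\mathcal D_t$. On this event, consistency with $E_t$ constrains the two views separately, and their oracle answers outside $\mathcal T_t$ concern disjoint points. Hence $\pi'$ is a product measure restricted to $\mathcal D_t$ and normalized. Under $\pi'$, each point outside $\mathcal T_t$ has been called with probability at most $\tau/g$.

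Draw $(V_1,V_2)$ and $(V_1',V_2')$ independently from $\pi'$. Both crossed pairs satisfy $\mathcal D_t$, except with probability $2T\tau/g$. On that event, exchanging $V_2$ and $V_2'$ preserves the measure. Thus $\pi'$ is within $2T\tau/g$ of the product of its marginals.

A message step cannot destroy $\mathcal D_t$. Suppose Alice makes calls in step $t+1$; Bob's case is symmetric. Until she first hits $Q_2^t\setminus\mathcal T_t$, her calls can be generated from $(E_t,V_1^t)$ and fresh randomness. Under the product of the marginals, she hits this set with probability at most $T\tau/g$. Under $\pi'$, the probability is at most $3T\tau/g$. It follows that $\mathbb P(\mathcal D_t\setminus\mathcal D_{t+1})\le3T\tau$, and hence $\mathbb P(\mathcal D_t^c)\le3T^2\tau$.

The mean distance from $\pi_t$ to some product law is thus at most $5T^2\tau$. Its distance to the product of its own marginals is at most three times as large. The sum in the lemma is therefore at most $18T^2\tau=\delta/2$.

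Finally, stop the observer's calls once their number reaches $4T/(\tau\delta)$. This has probability at most $\delta/4$ and adds at most $\delta/2$ to the sum. ∎

### B. Proof of Lemma 2

Suppose that $\|\hat z_2-Z\|\le3\sqrt\epsilon$ and that $z$ exposes $A$. Write $w=(w_x,w_p)=z-\hat z_2$. Then $\|w\|\ge\|z-Z\|/2>0$, and

$$\|w_p-Aw_x\|=\|a(z)-a(\hat z_2)\|\le Ce^{-h/2}\|w\|.$$

This forces $\|w_x\|\ge\|w\|/C$. Hence $w_x^TAw_x/\|w_x\|^2$ lies in an interval of length $Ce^{-h/2}$ determined by $w$.

The list therefore determines a set of matrices of prior probability at most $Ce^{-h/4}$. If $q$ is the probability that $A$ belongs to this set, data processing gives

$$q(h/4-C)-\log2\le I(A;W_2)\le D\log n.$$

The probability of exposure is at most $q+\epsilon\le C/\log n$. ∎

### C. Proof of Lemma 3

We first record a consequence of Lemma 1. Let the events $\{\sigma=t\}$ and the sets $\mathcal Y_t$ of Bob's inputs be determined by $(E_t,V_1^t)$. Suppose that $\beta_t(\mathcal Y_t)\ge1/2$ on $\{\sigma=t\}$. Summing over $t$ gives

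$$\mathbb P(\sigma\le T)\le2\,\mathbb P\big(\sigma\le T,\ (B,v)\in\mathcal Y_\sigma\big)+4/n.\tag{12}$$

First take $\sigma=T$ on $\{t_N=\infty\}$, and $\sigma=\infty$ otherwise, with $\mathcal Y_T=\{\|b(\hat z_1)\|\ge r_N\}$. Since $r_N\ge\epsilon^{1/4}$, we get $\mathbb P(t_N=\infty)\le2\epsilon+4/n$.

Next let $k$ be the first index with $t_k\le T$ and $\|a(z_k)\|>e^hr_k$. Take $\sigma=t_k$ and $\mathcal Y_\sigma=\{\|b(z_k)\|<r_k\}$. If Bob's input lies in this set, then $z_k$ exposes $B$ by (5). By (12) and Lemma 2, such an index exists with probability at most $C/\log n$.

In the remaining case, failure of $\Gamma_N$ gives an index with $\|a(z_k)\|\le e^hr_k$ and $\|b(z_k)\|>e^{2h}r_k$. Then $z_k$ exposes $A$, and Lemma 2 applies again. ∎

### D. Proof of Lemma 4

Put $\rho=e^{-2h}r_k$ and $s=e^{-h}r_k$. Define a function of $E_t$ by $y_t=y$ if $t_k=t$, and $y_t=0$ otherwise. Let $y_t^j$ be the same function of Bob's replay $E_t^j$. We first show that, for each $t$,

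$$\mathbb P\big(\|y_t-Z\|\le\rho,\ \beta_{t-1}[Z,s]\le\delta,\ \text{no }y_t^j\text{ exposes }A\big)\le4\delta.\tag{13}$$

Condition on $E_{t-1}$ and both views at that time. On $\mathcal D_{t-1}$, the function $\mathcal O^-$ is uniform among those agreeing with the answers of Alice and of the observer. By Lemma 1, at a cost of $\delta$ in total variation, we may therefore assume that $V_2^{t-1}$ has law $\beta_{t-1}$ given $(E_{t-1},V_1^{t-1},\mathcal O^-)$.

The true oracle is $\mathcal O^-$ overwritten with the answers in $V_2^{t-1}$. Given this triple, the true step and its replays are thus independent and identically distributed.

Let $Z^j$ be the solution point for Alice's input and the $j$th substitute, and let $b^j$ be that substitute's residual. Let $q$ be the conditional probability that $\|y_t-Z\|\le\rho$. If $q\le2\delta$, the event in (13) has conditional probability at most $2\delta$.

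Otherwise, also fix a true step with $\beta_{t-1}[Z,s]\le\delta$. Each replay independently satisfies

$$\|y_t^j-Z^j\|\le\rho\qquad\text{and}\qquad\|b^j(Z)\|\ge s$$

with probability at least $q-\delta\ge\delta$. For such a replay, (5) gives $\|a(y_t^j)\|\le c\rho$ and $\|y_t^j-Z\|\ge s/c-\rho$, so $y_t^j$ exposes $A$. All replays fail with probability at most $e^{-1/\delta}\le\delta$. This proves (13), and Alice's replays give the symmetric statement.

Define the open set

$$\mathcal P_t=\{z:\ \alpha_t[z,s]>\delta,\ \beta_t[z,s]>\delta\}.$$

Sum (13) and its counterpart over $t$, and apply Lemma 2 to the replayed points. Except with probability $C/\log n$, the event in Lemma 4 then implies $Z\in\mathcal P_{t_k-1}$.

For each $z\in\mathcal P_t$, the event $\|Z-z\|<cs$ has probability greater than $\delta^2$ under $\alpha_t\otimes\beta_t$. A maximal $2cs$-separated set $\mathcal N_t$ of rational points of $\mathcal P_t$ therefore has at most $\delta^{-2}$ elements. If $Z\in\mathcal P_t$, some $z\in\mathcal N_t$ satisfies $\|a(z)\|\le2c^2s$.

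Let $\sigma$ be the first time $t<t_k$ at which some $z\in\mathcal N_t$ satisfies this last inequality, and fix such a $z$. Both choices are determined by $E_t$ and Alice's input. Since $t<t_k$, the set $\mathcal Y_t=\{\|b(z)\|\ge r_k\}$ has $\beta_t$-probability at least $1/2$. If Bob's input lies in it, then $z$ exposes $A$.

Apply (12), and then Lemma 2 to the list $\bigcup_t\mathcal N_t$. We obtain $\mathbb P(\sigma\le T)\le C/\log n$, which completes the proof. ∎

### E. Proof of Lemma 5

*Step 1: A base point.* Let $\varphi$, $\hat\varphi$ and $\varphi_\Theta$ be the characteristic functions of $Z$, of $\hat Z$, and of $Z$ given $\Theta$. Choose the conditional laws so that $u$ and $v$ are independent for every $\Theta$. With $\Omega=\eta/\rho'$, the hypotheses give

$$\mathbb E\sup_{\|\omega\|\le\Omega}|\varphi_\Theta(\omega)-\hat\varphi(\omega)|\le5\eta.$$

Call $\Theta$ *good* if this supremum is at most $5\kappa\eta$. This has probability at least $1-1/\kappa$. By independence and Markov's inequality, there is a good $\Theta_0=(A_0,B_0)$ for which the sets

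$$\mathcal A=\{A:(A,B_0)\text{ is good}\},\qquad\mathcal B=\{B:(A_0,B)\text{ is good}\}$$

satisfy $\mathbb P(\Theta\in\mathcal A\times\mathcal B)\ge1-4/\kappa$.

Put $\gamma=10\kappa\eta$. On $\|\omega\|\le\Omega$, both $\varphi$ and every good $\varphi_\Theta$ are within $\gamma$ of $\varphi_{\Theta_0}$. It remains to prove

$$\mathrm{vol}(\mathcal A)\,\mathrm{vol}(\mathcal B)\le C\gamma^{2D}.\tag{14}$$

*Step 2: Propagation of large Fourier coefficients.* Write $Z=(x,p)$, $U=p-A_0x$, $V=p+B_0x$ and $H=A_0+B_0$. Given $\Theta_0$, the vectors $U,V$ are independent. Denote their characteristic functions under this law by $\chi_1,\chi_2$. Define

$$\Phi_A=I_d-(A+B_0)^{-1}H,\qquad\Psi_B=I_d-(A_0+B)^{-1}H.$$

Given $\Theta=(A,B_0)$, we have $V=v$ and $U-\Phi_A^TV=H(A+B_0)^{-1}u$, and these two vectors are independent. The joint characteristic function $\psi$ of $(U,V)$ under this law therefore obeys

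$$\psi(\xi,\zeta)=\psi(\xi,-\Phi_A\xi)\,\psi(0,\zeta+\Phi_A\xi).$$

For $A\in\mathcal A$ and $\|\xi\|,\|\zeta\|\le\Omega/C$, we may replace each $\psi$ by $\chi_1\otimes\chi_2$ with total error at most $3\gamma$. If $|\chi_1(\xi)|\ge1/2$, this yields

$$|\chi_2(\zeta+\Phi_A\xi)|\ge|\chi_2(\zeta)|-6\gamma.$$

Put $J=\lfloor1/(600d\gamma)\rfloor$ and iterate $dJ$ times from $\zeta=0$. For $A_1,\dots,A_d\in\mathcal A$ and $\|\xi_i\|\le\Omega/(CJ)$, we obtain

$$|\chi_1(\xi_i)|\ge0.99\ \text{ for all }i\quad\Longrightarrow\quad\Big|\chi_2\Big(J\sum_{i=1}^d\Phi_{A_i}\xi_i\Big)\Big|\ge0.99.\tag{15}$$

The same holds with $\chi_1,\chi_2$ exchanged and with matrices $\Psi_{B_i}$, $B_i\in\mathcal B$.

*Step 3: Thin sets.* The matrices $\tilde A=H^{1/2}\Phi_AH^{-1/2}$ and $\tilde B=H^{1/2}\Psi_BH^{-1/2}$ are symmetric. The maps $A\mapsto\tilde A$ and $B\mapsto\tilde B$ are bi-Lipschitz with bounded constants.

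Put $w=\gamma^{2D}$. For unit vectors $y,\xi$, the condition $|y^T\Phi_A\xi|\le w$ confines $\tilde A$ to a slab of width $Cw$. If this condition holds on all of $\mathcal A$, then (14) follows. We may therefore assume that it does not, for any $y,\xi$, and likewise for $\mathcal B$.

For each unit $\xi$, we can then choose $A_1,\dots,A_d\in\mathcal A$ so that each $\Phi_{A_i}\xi$ is at distance more than $w$ from the span of its predecessors. These bounded vectors have determinant at least $w^d$ in absolute value. Hence

$$\Big\{\sum_is_i\Phi_{A_i}\xi:\ |s_i|\le1\Big\}\ \text{ contains the centered ball of radius }w^d/C.\tag{16}$$

The same holds for $\mathcal B$.

*Step 4: A spectral bound.* We claim that $J^2\Psi_B\Phi_A$ has spectral radius at most $1$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Suppose not. Then some real vector $\xi_0$ has an unbounded orbit under this matrix. Put $\Omega_1=\Omega/(CJ^2)$ with $C$ large. Scale $\xi_0$ so that $\|\xi_0\|\le\Omega_1$ and $|\chi_1|\ge0.99$ on the segment $[-\xi_0,\xi_0]$.

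By (15) and its counterpart, this segment property passes from each iterate of norm at most $\Omega_1$ to the next. Shortening the first longer iterate gives a vector $\xi$ of norm $\Omega_1$ with $|\chi_1|\ge0.99$ on $[-\xi,\xi]$.

By (15) and (16), $|\chi_2|\ge0.99$ on the ball of radius $w^d\Omega_1/C$. Their counterparts then give $|\chi_1|\ge0.99$ on the ball of radius $w^{2d}\Omega_1/C$. Consequently $|\varphi|\ge0.9$ on a centered ball of radius at least

$$\frac{w^{2d}\Omega_1}C\ge\frac{\eta^{4dD+3}}{C\rho'}\ge\frac1{C\eta\rho}.$$

Let $\omega$ be uniform on this ball, and let $Z'$ be an independent copy of $Z$. Since $\eta$ is small, the Riemann–Lebesgue lemma gives $|\mathbb E\cos(\omega^Tz)|\le0.1$ whenever $\|z\|\ge\rho$. Thus

$$0.81\le\mathbb E|\varphi(\omega)|^2=\mathbb E\cos\big(\omega^T(Z-Z')\big)\le\tfrac23+0.1,$$

a contradiction.

*Step 5: Volumes.* By Step 4,

$$|\mathrm{tr}(\tilde A\tilde B)|=|\mathrm{tr}(\Psi_B\Phi_A)|\le dJ^{-2}\le C\gamma^2\qquad(A\in\mathcal A,\ B\in\mathcal B).$$

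We may assume that $\mathcal A$ has positive volume. Let $\mathcal K$ be the closed convex hull of $\{\pm\tilde A:A\in\mathcal A\}$. Every $\tilde B$ with $B\in\mathcal B$ lies in $C\gamma^2\mathcal K^\circ$, where $\mathcal K^\circ$ is the polar body. The Blaschke–Santaló inequality [20] states that, for an origin-symmetric convex body, $\mathrm{vol}(\mathcal K)\,\mathrm{vol}(\mathcal K^\circ)$ is at most the squared volume of the unit ball. This proves (14). ∎
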